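# Optimal Convergence in Matrix Games with Delayed Feedback via Sampled Extra Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner whose feedback arrives $m$ steps late can always wait for it, and then runs $m+1$ times slower. Can prediction do better than waiting? This paper answers the question for self-play in zero-sum matrix games by determining the minimax last-iterate rate for every delay. Up to logarithmic factors, the optimal duality gap at time $t>m$ is
$$\frac{m+1}{t^{3/2}}+\frac{(m+1)^2}{t^2}.$$
At high accuracy, delay therefore slows learning by a factor of only $(m+1)^{2/3}$. The algorithm uses the waiting time to play randomly sampled pure actions, and predicts from their rewards a simplex version of the Extra Proximal Point (EPP). It tolerates unknown and time-varying delays. The matching lower bound holds for all randomized learners. Randomization is necessary: every deterministic learner suffers the full $(m+1)$-fold slowdown.

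## 1 Introduction

Online learners often have to act before the outcomes of their earlier decisions are known. Against an adversary, the cost is well understood. With a delay of $m$ steps, nothing beats interleaving $M:=m+1$ copies of an optimal undelayed algorithm (Weinberger & Ordentlich, 2002).

In a fixed game one may hope for more, since future rewards can be predicted. Fujimoto, Abe and Ariu (2025; 2026) pursue this idea under the name *extra prediction*. For unconstrained bilinear games they prove the rate $\exp(-\Theta(t/(m^2\log m)))$ and observe $\exp(-\Theta(t/m))$ in experiments. The latter is also the rate of interleaving. Later results stop at the same point. Esposito et al. (2026) obtain the optimal self-play regret $O(M)$, hence a duality gap $O(M/t)$. Censor and Shehu (2026) prove that the $M$-fold slowdown is unavoidable for Lipschitz monotone problems on Euclidean balls.

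The question remains for the basic model of learning in games,
$$\max_{x\in\Delta_{d_X}}\ \min_{y\in\Delta_{d_Y}}\ x^{\top}By,\qquad |B_{ij}|\le1, \tag{matrix game}$$
where $\Delta_d$ is the probability simplex. Without delay, the gap $\tilde O(t^{-3/2})$ is attainable (Karmarkar, O'Carroll & Sidford, 2026). Here tildes hide factors polylogarithmic in the dimensions and in $t$. Running that algorithm and waiting for each answer gives $\tilde O((M/t)^{3/2})$, which is the best previous bound known to us.

This paper makes three contributions.

- **Prediction beats waiting.** A randomized algorithm attains the last-iterate gap $\tilde O(M/t^{3/2}+M^2/t^2)$ without knowing the delay. For $t\ge M^2$, this gains a factor $\sqrt M$.
- **The rate is optimal for every delay and every time.** The main tool is a lower bound on the number of adaptive rounds needed for a linear system whose dimension is only linear in the number of queries.
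- **Deterministic prediction does not beat waiting.** The optimal deterministic rate is $\tilde\Theta((M/t)^{3/2})$.

**Query complexity of matrix games:** Without delay, Kornowski and Shamir (2024) give the deterministic lower bound matching Karmarkar et al., and Wu and Fang (2026) give lower bounds for randomized algorithms. These works count queries. Under delay, the number of queries and the number of adaptive rounds both matter, and we determine their whole trade-off. Our lower bounds use known devices: hidden chains (Nemirovski, 1994) and the conditioning of random matrices on past queries (Simchowitz et al., 2018; Braverman et al., 2020; Dereziński et al., 2026).

**Analysis based on proximal points:** As in Fujimoto et al. (2026), we analyze an implicit method and then the error of its implementation. Implicit multiplicative updates appear in Piliouras et al. (2022), and long extrapolation steps under delay in Ao et al. (2023). Reusing a model of the matrix across proximal steps of adaptive length is due to Karmarkar et al. Our sampled model draws on variance reduction (Carmon et al., 2019) and iterative sketching (Pilanci & Wainwright, 2016). We reuse samples by the random rounding of Saks and Zhou (1999); see also Jin et al. (2025).

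## 2 Matrix Game

At time $t$, a pair $(x_t,y_t)$ is played and generates the feedback $(By_t,B^{\top}x_t)$. The matrix $B$ is unknown. Performance is measured by the convex function
$$\mathrm{Gap}(x,y)=\max_i(By)_i-\min_j(B^{\top}x)_j\in[0,2].$$

### 2.1 Delayed Feedback

Under delay $m$, a *learner* chooses $(x_t,y_t)$ from a random seed and the feedback of times $s\le t-M$. As in the query model, the learner sees the feedback of both players, and computation is exact and free. Section 6 discusses players who see only their own rewards.

Our upper bound allows more general delays. A delay pattern is *$m$-bounded* if feedback carries time stamps and at most $m$ earlier plays are unanswered at each decision. The pattern may be chosen adaptively. A fixed delay $m$ is $m$-bounded.

A *batch* is a set of plays that are all chosen before any of them is answered.

**Lemma 2.1 (Delays and Batches).**

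(i) Under delay $m$, the pair $(x_t,y_t)$ is the output of a procedure that makes at most $t$ plays in $\lceil t/M\rceil$ batches.

(ii) Under any $m$-bounded pattern, a batch of $q$ plays can be completed in $q+m(1+\ln q)$ steps without knowing $m$.

*Proof.* For (i), cut time into blocks of length $M$. For (ii), always play an unanswered member of the batch that has been played least often. While $j$ members are unanswered, they have been played at most $m$ times in total. Hence the member answered $j$-th from last is played at most $1+m/j$ times. Sum over $j$. ∎

### 2.2 Notation and Symmetrization

The letters $c,C$ denote positive absolute constants that may change between occurrences. Products, quotients and scalar functions of vectors act coordinatewise. We write $\|a\|_p^2=\sum_ip_ia_i^2$ for a nonnegative vector $p$.

Put $d=d_X+d_Y+1$ and $\ell=\ln d>1$. Following Gale, Kuhn and Tucker (1950), let $\bar B_{ij}=(B_{ij}+3)/4\in[1/2,1]$ and
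$$A=\begin{pmatrix}0&\bar B&-\mathbf 1\\-\bar B^{\top}&0&\mathbf 1\\ \mathbf 1^{\top}&-\mathbf 1^{\top}&0\end{pmatrix}.$$
Then $A^{\top}=-A$ and $\|Az\|_\infty\le\|z\|_1$. Any product $Az$ costs two plays, one for the positive part of $z$ and one for the negative part.

**Lemma 2.2 (Symmetrization).** From $z=(x,y,\tau)\in\Delta_d$ with $\max_i(Az)_i\le\varepsilon$, one obtains a pair with gap at most $120\varepsilon$.

*Proof.* If $\varepsilon>1/30$, any pair works. Otherwise let $X=\|x\|_1$ and $Y=\|y\|_1$. We have
$$\bar By\le\tau+\varepsilon,\qquad \bar B^{\top}x\ge\tau-\varepsilon,\qquad X\le Y+\varepsilon.$$
Thus $Y\le2(\tau+\varepsilon)$ and $X\ge\tau-\varepsilon$. From $X+Y+\tau=1$ we get $\tau\ge1/5-\varepsilon$ and $X,Y\ge1/10$. The gap of $(x/X,y/Y)$ for $\bar B$ is at most
$$\frac{\tau+\varepsilon}{Y}-\frac{\tau-\varepsilon}{X}=\frac{2\varepsilon}{Y}+\frac{\tau-\varepsilon}{X}\cdot\frac{X-Y}{Y}\le30\varepsilon .$$
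The gap for $B$ is four times as large. ∎

Let $\phi(s)=\max\{-1,\min\{s,1\}\}$ and $\sigma(u)=e^u/\|e^u\|_1$. These maps satisfy
$$(\phi(s)-\phi(s'))^2\le(s-s')(\phi(s)-\phi(s')),\qquad \|\sigma(u)-\sigma(u')\|_1^2\le\langle u-u',\sigma(u)-\sigma(u')\rangle. \tag{1}$$
The second bound is Pinsker's inequality applied in both directions.

## 3 Algorithm

Sampled Extra Prediction (SEP) takes a number of iterations $K$ and a sample size $Q$. Set
$$n_0=288\ell^2,\qquad \delta=\frac{144\ell}{K},\qquad \eta=\min\Big\{\frac1{8\delta},\frac{\sqrt{Q/\ell}}{50}\Big\},\qquad L=\lceil C\ln(dK)\rceil,$$
with $C$ sufficiently large. We call $(K,Q)$ *admissible* if $K\ge864n_0\ell$ and $Q\ge L$. In that case $\delta\le1$.

### 3.1 SEP

For a positive vector $p$, a vector $a\in[-1,1]^d$ and $b\in\Delta_d$, let
$$z(a,b)=p+pa+\delta b\ge0 .$$
The *extra proximal point* of $p$ is the solution of
$$z^\dagger=z(\phi(u),\sigma(u)),\qquad u=\eta Az^\dagger. \tag{EPP}$$
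A solution exists by Brouwer's theorem. It is unique by (1), because the differences of two solutions satisfy $\langle\Delta u,\Delta z^\dagger\rangle=0$.

SEP starts from $w=\mu=\mathbf 1/d$ and performs the following steps for $k=1,\dots,K$.

1. Set $p=w^2/\mu$. Compute an approximation $z_k$ of its EPP as in §3.2, together with $u_k=\eta Az_k$.
2. Set $n_k=\max\{n_0,4\max_iu_{k,i}\}$. Draw $\vartheta_k$ uniformly from $[0,1]$. Obtain $\xi_k$ by rounding each coordinate of $u_k/n_k$ down to the grid $(\mathbb Z+\vartheta_k)/K$.
3. Update $w\leftarrow we^{\xi_k}$ and then $\mu\leftarrow\max\{\mu,w\}$.
4. If $\|w^2/\mu\|_1<1/12$, reset $w\leftarrow w/\|w\|_1$ and $\mu\leftarrow w$, and begin a new *phase*.

Let $Z=\sum_kz_k/n_k$. SEP converts $Z/\|Z\|_1$ into a pair by Lemma 2.2, and plays that pair once to learn its feedback.

**Interpretation:** The prediction has step size $\eta$ and the update has step size $\eta/n_k$. Thus $n_k$ corresponds to the prediction length of Fujimoto et al. (2026), here chosen adaptively. The term $pa$ predicts the reaction of actions that already carry weight. The term $\delta b$ reserves a small mass for any action that suddenly becomes profitable. The running maximum $\mu$ dominates every $p$ of the current phase, so one sample can serve the whole phase.

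### 3.2 Prediction from Samples

At the start of each phase, draw independent uniform *marks* $\omega_{r,i}\in[0,1]$ for $r\le L$ and $i\le d$. Given $p$, start from $(a,b)=(0,\mathbf 1/d)$ and perform $L$ refinements. The $r$-th refinement uses
$$R=\{i:\omega_{r,i}\le Qp_i\},\qquad q_i=\max\{p_i,1/Q\}\,\mathbb 1[i\in R].$$
It replaces $(a,b)$ by the solution $(a',b')$ of
$$\hat z=z(a,b)+q(a'-a),\qquad b'=\sigma(\eta A\hat z),\qquad a'=\phi\big(\eta A(\hat z+\delta(b'-b))\big). \tag{2}$$
Lemma 5.3 shows that this solution exists and is unique. After the last refinement, set $z_k=z(a,b)$.

One iteration needs $2L+1$ batches. The first batch obtains $Az(0,\mathbf 1/d)$ and every sampled column $Ae_i$ that is not already stored. By skew-symmetry, the sampled rows are then known too. Given $Az(a,b)$, the equations for $b'$ and $(a'_i)_{i\in R}$ therefore form a closed system with known coefficients. After solving it, one product $A(b'-b)$ gives the rest of $a'$, and a second product gives $Az(a',b')$.

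### 3.3 Play under Delay

Epoch $j$ consists of the times $2^j\le t<2^{j+1}$. Put $\lambda=\ell+j$ and $Q=\lfloor2^j/(C\lambda^3)\rfloor$. Split the epoch into $j+1$ slots of length $\lfloor 2^j/(j+1)\rfloor$, one for each $K\in\{1,2,4,\dots,2^j\}$.

In each slot with admissible $(K,Q)$, run SEP with fresh randomness, using Lemma 2.1(ii). Abandon the run if the slot ends first. The finished output with the smallest observed gap becomes the *incumbent* $(\bar x,\bar y)$ of the next epoch.

When there is an incumbent, a play $(x,y)$ requested by SEP is executed as
$$(1-4^{-j})(\bar x,\bar y)+4^{-j}(x,y).$$
Its feedback is recovered by linearity, a device also used by Cai et al. (2025). At idle times the incumbent is played. Without an incumbent, requests are played directly and idle plays are arbitrary.

## 4 Optimal Convergence Rate

This section states the main theorems. The upper bound is proved in Section 5 and the lower bounds in the Appendix.

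### 4.1 Convergence by Sampled Prediction

**Theorem 4.1 (Convergence of SEP).** For every $B$, every $m$-bounded delay pattern and every $t\ge1$, the learner of §3.3 satisfies
$$\mathbb E\,\mathrm{Gap}(x_t,y_t)\le C\ln^{12}(dt)\Big(\frac{M}{t^{3/2}}+\frac{M^2}{t^2}\Big).$$

**Theorem 4.2 (Optimality).** Let $t\ge M$. For every randomized learner under delay $m$, even one that knows $m$ and $t$, there is a game with at most $(2t)^C$ actions such that
$$\mathbb E\,\mathrm{Gap}(x_t,y_t)\ge\frac{c}{\ln(2t)}\Big(\frac{M}{t^{3/2}}+\frac{M^2}{t^2}\Big).$$

**Connection to prior research:** The minimax time to reach gap $\varepsilon$ is therefore
$$\tilde\Theta\big((M/\varepsilon)^{2/3}+M/\sqrt\varepsilon\big).$$
At $m=0$ this is the known $\varepsilon^{-2/3}$. For $\varepsilon\le M^{-2}$, delay multiplies it by $M^{2/3}$, whereas the factor is $M$ in the setting of Censor and Shehu. The proofs also show that the optimal gap with $K$ adaptive batches and $Q\ge K$ plays in total is $\tilde\Theta(1/(K\sqrt Q)+1/K^2)$.

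### 4.2 Convergence by Deterministic Prediction

**Theorem 4.3 (Deterministic Learners).** Let $t\ge M$. For every deterministic learner under delay $m$, there is a game with at most $Ct^2$ actions such that
$$\mathrm{Gap}(x_t,y_t)\ge\frac{c}{\ln^2(2t)}\Big(\frac Mt\Big)^{3/2}.$$

**Necessity of sampling:** Karmarkar et al. (2026, Theorem 1.1) reach gap $\varepsilon$ deterministically with $\tilde O(\varepsilon^{-2/3})$ plays. Waiting after each play thus matches Theorem 4.3 at any prescribed time $t$. No deterministic rule, however much optimism it uses, improves on this worst-case rate by more than logarithmic factors.

## 5 Proof of Theorem 4.1

In §5.1 we analyze the *exact run*, in which each $z_k$ is the EPP itself. In §5.2 we show that each refinement halves the mean squared error. In §5.3 we couple SEP to the exact run. Throughout, $(K,Q)$ is admissible.

### 5.1 Analysis of EPP

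We use the potential $\Psi=\|\mu\|_1+\|w^2/\mu\|_1$. It contains a running maximum, in the spirit of pathwise proofs of Doob's inequality (Acciaio et al., 2013). Let $V_k=\|\phi(u_k)\|_p^2$, with $p$ taken at iteration $k$.

**Lemma 5.1 (Dynamics of EPP).** In the exact run, Step 3 changes $\Psi$ by at most
$$-\frac{V_k}{n_k}-\frac\delta4\,\mathbb 1[n_k>n_0]+\frac1K .$$

*Proof.* Drop the index $k$. The update of $\mu_i$ minimizes $s+w_i^2e^{2\xi_i}/s$ over $s\ge\mu_i$. Since $\xi\le u/n$, the change of $\Psi$ is at most $\sum_ip_i(e^{2u_i/n}-1)$.

For $s\le n/4$, we claim that
$$e^{2s/n}-1\le\frac{2s}{n}(1+\phi(s))-\frac{\phi(s)^2}{n}.$$
If $s\le-1$, this follows from $e^{-2/n}-1\le-1/n$. If $s\ge-1$, use $e^x\le1+x+x^2$ at $x=2s/n$. The bound $4|s|/n\le|\phi(s)|$ gives $x^2\le s\phi(s)/n$, and $s\phi(s)\ge\phi(s)^2$ finishes the claim.

Skew-symmetry gives $\langle z^\dagger,u\rangle=0$. Hence $\max_iu_i\ge0$, and
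$$\langle p(1+\phi(u)),u\rangle=-\delta\langle\sigma(u),u\rangle\le-\delta(\max_iu_i-\ell),$$
because the entropy of $\sigma(u)$ is at most $\ell$. The change of $\Psi$ is therefore at most
$$-V/n-2\delta(\max_iu_i-\ell)/n .$$
If $n>n_0$, then $\max_iu_i-\ell=n/4-\ell\ge n/8$. If $n=n_0$, the last term is at most $2\delta\ell/n_0=1/K$. ∎

**Lemma 5.2 (Analysis of EPP).** The exact run has at most $6\ell$ phases. It always satisfies $p\le\mu$, $\|\mu\|_1\le3$ and $\|p\|_1\le3/2$. Moreover,
$$\eta\max_i(AZ)_i\le3\ell,\qquad \|Z\|_1\ge\frac{K}{96n_0}.$$

*Proof.* Each phase starts with $\Psi=2$, so $\Psi\le3$ throughout by Lemma 5.1. Since $p\le w\le\mu$ and $2w\le\mu+p$, we get $\|\mu\|_1\le3$ and $\|p\|_1\le\|w\|_1\le3/2$.

Just before a reset, Cauchy–Schwarz gives $\|w\|_1^2\le\|\mu\|_1\|w^2/\mu\|_1\le1/4$. So each reset at least doubles $w$. Rounding loses at most $1/K$ per iteration. If there are $P$ resets, the final weights thus satisfy
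$$3/2\ge w_i\ge d^{-1}2^P\exp(\eta(AZ)_i-1).$$
Hence $\eta\max_i(AZ)_i+P\ln2\le3\ell$. The first term is nonnegative because $\langle Z,AZ\rangle=0$. This bounds $AZ$ and gives $P+1\le6\ell$.

Summing Lemma 5.1 within each phase, and then over phases, gives
$$\sum_k\frac{V_k}{n_k}+\frac\delta4\,\#\{k:n_k>n_0\}\le18\ell .$$
So at least $K/2$ iterations have $n_k=n_0$. From $1+\phi\ge(1-\phi^2)/2$ we get $\|z_k\|_1\ge(\|p\|_1-V_k)/2$, and Step 4 ensures $\|p\|_1\ge1/12$. Therefore
$$\|Z\|_1\ge\frac K{48n_0}-9\ell\ge\frac K{96n_0}.\qquad∎$$

### 5.2 Evaluation of Error

**Lemma 5.3 (Stability of the Sampled Model).** For $q\ge0$ and inputs $f,g\in\mathbb R^d$, the system
$$a=\phi\big(f+\eta A(qa+\delta b)\big),\qquad b=\sigma\big(g+\eta A(qa)\big) \tag{3}$$
has a unique solution. If $\|q\|_1\le9$, the differences between two inputs and between their solutions satisfy
$$\tfrac1{10}\|q\Delta a+\delta\Delta b\|_1^2\le\|\Delta a\|_q^2+\delta\|\Delta b\|_1^2\le9\|\Delta f\|_\infty^2+\delta\|\Delta g\|_\infty^2 .$$

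*Proof.* Existence follows from Brouwer's theorem. Pair the difference of the arguments of $\phi$ with $q\Delta a$, and that of $\sigma$ with $\delta\Delta b$. The terms containing $A$ cancel by skew-symmetry. By (1),
$$\|\Delta a\|_q^2+\delta\|\Delta b\|_1^2\le\langle\Delta f,q\Delta a\rangle+\delta\langle\Delta g,\Delta b\rangle .$$
Equal inputs thus give equal $qa$ and $b$, and hence equal $a$. Both stated inequalities follow from Cauchy–Schwarz, using $\|q\Delta a\|_1\le3\|\Delta a\|_q$ and $\delta\le1$. ∎

Fix $p$ with $\|p\|_1\le3/2$. Let $a^\dagger=\phi(u)$ and $b^\dagger=\sigma(u)$ be the values in its EPP, and define
$$\mathcal E(a,b)^2=\|a-a^\dagger\|_p^2+\delta\|b-b^\dagger\|_1^2 .$$

**Lemma 5.4 (Evaluation of Error).** If the marks of a refinement are independent of $(p,a,b)$, then the expectation over these marks satisfies
$$\mathbb E\big[\mathcal E(a',b')^2\,\mathbb 1[|R|\le6Q]\big]\le\tfrac12\mathcal E(a,b)^2 .$$

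*Proof.* Write $\mathcal E=\mathcal E(a,b)$. Note that $|R|\le6Q+1$ implies $\|q\|_1\le9$.

*Error on the sample.* The pair $(a',b')$ solves (3) with
$$g=\eta A(z(a,b)-qa),\qquad f=g-\eta\delta Ab .$$
The pair $(a^\dagger,b^\dagger)$ solves (3) with the same expressions evaluated at $(a^\dagger,b^\dagger)$. The inputs differ by
$$\Delta f=\eta A\big((p-q)(a-a^\dagger)\big),\qquad \Delta g=\Delta f+\eta\delta A(b-b^\dagger).$$
When $|R|\le6Q+1$, Lemma 5.3 gives
$$\|a'-a^\dagger\|_q^2+\delta\|b'-b^\dagger\|_1^2\le11\|\Delta f\|_\infty^2+2\eta^2\delta^2\mathcal E^2. \tag{4}$$

The $q_i$ are independent, with mean $p_i$ and variance at most $p_i/Q$. Nemirovski's inequality (Dümbgen et al., 2010) states that independent centered vectors in $\mathbb R^d$, $d\ge3$, satisfy $\mathbb E\|\sum_iX_i\|_\infty^2\le2e\ln d\,\sum_i\mathbb E\|X_i\|_\infty^2$. Hence
$$\mathbb E\|\Delta f\|_\infty^2\le6\ell\eta^2\mathcal E^2/Q. \tag{5}$$

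*Error off the sample.* We pass from $\|\cdot\|_q$ to $\|\cdot\|_p$ by a leave-one-out argument (cf. Bousquet & Elisseeff, 2002). If $Qp_i\ge1$, then $q_i=p_i$ and nothing is needed. Otherwise, condition on $R\setminus\{i\}$ and work on the event $G_i=\{|R\setminus\{i\}|\le6Q\}$.

Let $(a^1,b^1)$ and $(a^0,b^0)$ solve (2) with $i\in R$ and $i\notin R$, respectively. The first pair solves the system (3) of the second pair, with both inputs shifted by
$$h=\eta Ae_i\,(a^1_i-a_i)/Q .$$
Lemma 5.3 bounds the resulting change of $qa+\delta b$ by $10\|h\|_\infty$ in $\ell_1$. Since $h_i=0$, we obtain
$$|a_i^0-a_i^1|\le\theta|a_i^1-a_i|,\qquad \theta=10\eta^2/Q\le1/250 .$$
Whether or not $i$ is sampled, it follows that
$$(a_i'-a_i^\dagger)^2\le8(a_i^1-a_i^\dagger)^2+2\theta^2(a_i-a_i^\dagger)^2 .$$
The event $i\in R$ is independent of $R\setminus\{i\}$, so
$$p_i\,\mathbb E\big[\mathbb 1_{G_i}(a^1_i-a_i^\dagger)^2\big]=\mathbb E\big[\mathbb 1_{G_i}\,q_i(a_i'-a_i^\dagger)^2\big].$$
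Sum over $i$, using $\{|R|\le6Q\}\subseteq G_i\subseteq\{|R|\le6Q+1\}$. By (4) and (5), the expectation in the lemma is at most
$$\big(528\ell\eta^2/Q+16\eta^2\delta^2+2\theta^2\big)\mathcal E^2\le\tfrac12\mathcal E^2.\qquad∎$$

### 5.3 Combination of EPP and Error

Marks are reused within a phase, so $p$ could depend on them. The rounding in Step 2 removes this dependence with high probability.

**Theorem 5.5 (Analysis of SEP).** With probability at least $1-K^{-2}$, SEP uses $O(KL)$ batches and $O(KL+\ell LQ)$ plays, and its output satisfies
$$\mathrm{Gap}\le C\ell^4\Big(\frac1{K\sqrt Q}+\frac1{K^2}\Big).$$

*Proof.* Consider the exact run with the same shifts $\vartheta_k$, and use $z_k,u_k,n_k,Z$ for its quantities. This run is independent of all marks. At each iteration, apply §3.2 to its vector $p$, using the marks of its current phase. Call the result $\tilde z_k$, and define $\tilde u_k,\tilde n_k,\tilde Z$ accordingly. With $\rho=2^{-L/4}$, we exclude three events.

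1. *A sample is large.* For one phase and one $r$, all samples lie in $\{i:\omega_{r,i}\le Q\mu_i\}$, where $\mu$ is the last running maximum of that phase. This set has expected size at most $3Q$. By Chernoff's bound, some such set exceeds $6Q$ with probability at most $6\ell Le^{-Q}$.
2. *No sample is large, but some iteration ends with $\mathcal E>\rho$.* Initially $\mathcal E^2\le6$, and the $L$ refinements use independent marks. By Lemma 5.4 and Markov's inequality, the probability is at most $6K\rho^2$.
3. *Some coordinate of some $u_k/n_k$ lies within $K^2\rho$ of its grid.* Since $\vartheta_k$ is independent of $u_k$, the probability is at most $2dK^4\rho$.

By the choice of $L$, these probabilities sum to at most $K^{-2}$.

Outside these events, $\|\tilde z_k-z_k\|_1\le2\rho$ and $|\tilde n_k-n_k|\le8\eta\rho$. Since $\|z_k\|_1\le4$ and $\eta\le K/1152$,
$$\|\tilde z_k/\tilde n_k-z_k/n_k\|_1\le K\rho,\qquad \|\tilde u_k/\tilde n_k-u_k/n_k\|_\infty<K^2\rho .$$
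So both vectors round to the same $\xi_k$. By induction, SEP has the same weights and phases as the exact run, and its iterates are the $\tilde z_k$. It therefore requests at most $36\ell LQ$ columns, which gives the stated costs.

Finally, $\|\tilde Z-Z\|_1\le K^2\rho$. Lemma 5.2 gives $\eta\max_i(A\tilde Z)_i\le4\ell$ and $\|\tilde Z\|_1\ge K/(192n_0)$. By Lemma 2.2 the gap is $O(\ell^3/(\eta K))$. Substituting $\eta$ completes the proof. ∎

*Proof of Theorem 4.1.* The case $t=1$ is trivial. Let $t$ lie in epoch $j+1$, and take $\lambda$ and $Q$ from epoch $j$.

If $Q/M<C'\lambda^3$ for a large constant $C'$, then $t/M=O(\lambda^6)$ and the claim follows from $\mathrm{Gap}\le2$. Otherwise let $K$ be the largest power of two with $K\le Q/M$. Then $(K,Q)$ is admissible and $L=O(\lambda)$.

On the event of Theorem 5.5, Lemma 2.1(ii) shows that this run takes $O(\lambda^2(MK+Q))=O(\lambda^2Q)$ steps. It fits in its slot when the constant in §3.3 is large. Delays affect only the timing of the run, since the answers are exact. The incumbent of epoch $j+1$ is at least as good as this run's output. By convexity,
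$$\mathbb E\,\mathrm{Gap}(x_t,y_t)\le C\ell^4\Big(\frac1{K\sqrt Q}+\frac1{K^2}\Big)+\frac2{K^2}+2\cdot4^{-(j+1)}.$$
Substitute $K\ge Q/(2M)$ and $Q\ge ct/\lambda^3$. ∎

## 6 Discussion

**Why prediction helps:** Up to logarithms, time $t$ allows $t/M$ adaptive iterations but $t$ plays. The spare plays build a model that supports a step size of order $\sqrt t$. Interactions between two actions of negligible weight are not modeled, which caps the step size at order $t/M$. The two limits produce the two terms of the rate.

**Uncoupled players:** The lower bounds apply in particular to players who see only their own rewards. For a fixed delay, the upper bound transfers to them formally, by signaling.

Each player first plays two random strategies. If the opponent's two reward vectors differ, a mixture of these strategies transmits a real number, which can encode the seed or the feedback of a batch. This doubles the number of batches. If the vectors coincide, the sender's action is almost surely irrelevant, and the opponent's best response has gap zero. This encoding relies on exact arithmetic. Whether a natural uncoupled rule attains the same rate is open.

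**Memory and computation:** SEP stores $\tilde O(t)$ reward vectors and solves (2) exactly. Our results concern the number of plays, and we have not optimized the logarithmic factors. The best rate with $O(1)$ stored vectors, the regime of Fujimoto et al. (2026), is also open.

**Conclusion:** At high accuracy, delay costs a factor $M^{2/3}$ in time for randomized learners and a factor $M$ for deterministic ones. Extra prediction from sampled actions attains the optimal rate for every delay.

# Appendix

Notation is local to each section.

## A A Round Lower Bound for Linear Systems

**Lemma A.1.** Let $U$ be a Haar unitary matrix on $\mathbb C^N$, and let $b$ be a fixed unit vector. A randomized procedure makes at most $T$ products in $K$ batches, where $1\le K\le T\le cN$. Each batch uses only $U$ or only $U^*$. Then its output $y$ satisfies
$$\|(I-U)y-b\|_2\ge c/\sqrt K$$
with probability at least $0.9$.

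*Proof.* We construct a vector of norm $O(\sqrt K)$ that is orthogonal to $(I-U)y$ and has inner product close to $1$ with $b$.

**Setup.** Fix the seed and add a last batch that asks for $Uy$. This changes only the constants. At any moment, the procedure knows $U$ on a subspace $V$. By Haar invariance, given the history, $U$ restricted to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$.

We may replace a batch for $U$ by an orthonormal family in $V^\perp$, and a batch for $U^*$ by one in $(UV)^\perp$. Pad the last batch so that there are exactly $T$ products, and reveal the answers one at a time. After $s$ answers, $\nu=\nu_s:=\dim V^\perp=N-s\ge N/2\ge13$.

Let $\mathcal H=((I-U)V)^\perp$. Each $\psi\in\mathcal H$ satisfies $\langle v,\psi\rangle=\langle Uv,\psi\rangle$ for all $v\in V$. Writing $P$ for orthogonal projections, we may therefore define
$$|\psi|_{\mathcal H}=\|P_{V^\perp}\psi\|_2=\|P_{(UV)^\perp}\psi\|_2 .$$
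If $|\psi|_{\mathcal H}=0$, then $\psi\in V$ and $\langle U\psi,\psi\rangle=\|\psi\|_2^2$. Thus $U\psi=\psi$, which almost surely forces $\psi=0$.

Hence $|\cdot|_{\mathcal H}$ is a Hilbert norm. Let $[\cdot,\cdot]$ be its inner product, linear in the second argument. Since $\dim\mathcal H\ge\nu$, the two projections map $\mathcal H$ isometrically onto $V^\perp$ and $(UV)^\perp$. Replacing $(U,V)$ by $(U^*,UV)$ changes neither $\mathcal H$ nor its norm. It therefore suffices to analyze products with $U$.

**One product.** Let $v\in V^\perp$ be the next query. Define $\alpha,\beta\in\mathcal H$ by $P_{V^\perp}\alpha=v$ and $P_{(UV)^\perp}\beta=Uv$. Given the history, $\alpha$ is a fixed unit vector and $\beta$ is uniform on the unit sphere of $\mathcal H$. The next space and norm are
$$\mathcal H'=\{\psi\in\mathcal H:[\alpha,\psi]=[\beta,\psi]\},\qquad |\psi|_{\mathcal H'}^2=|\psi|_{\mathcal H}^2-|[\beta,\psi]|^2 .$$
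Define
$$J\psi=\psi+\frac{[\alpha,\psi]-[\beta,\psi]}{1-[\alpha,\beta]}\,\beta .$$
Then $J\beta=0$, and $J$ maps the orthogonal complement of $\beta$ in $\mathcal H$ isometrically onto $\mathcal H'$.

Replace $\beta$ by $e^{i\theta}\beta$, expand the denominator as a geometric series, and average over $\theta$. Only the term $-[\beta,\psi]\beta$ of $J\psi-\psi$ survives. Conditionally on the history, this gives
$$\mathbb E\,J\psi=(1-1/\nu)\psi. \tag{A1}$$

For a matrix $F$ determined by the history, let $\tau(F)=\sum_j\|F\psi^{(j)}\|_2^2$, where $(\psi^{(j)})$ is an orthonormal basis for $[\cdot,\cdot]$. A squared coordinate of $\beta$ in such a basis has the law $\mathrm{Beta}(1,\nu-1)$. Consequently,
$$(\mathbb E\|F\beta\|_2^6)^{1/3}\le\frac{2\tau(F)}\nu,\qquad (\mathbb E|[\beta,\psi]|^6)^{1/3}\le\frac{2|\psi|_{\mathcal H}^2}\nu,\qquad \mathbb E|1-[\alpha,\beta]|^{-6}\le2^6\,\frac{\nu-1}{\nu-7}.$$
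The first bound uses the singular value decomposition and Minkowski's inequality. Hölder's inequality now gives an absolute constant $C_0$ such that
$$\mathbb E\|F(J\psi-\psi)\|_2^2\le C_0\Big(|[\alpha,\psi]|^2+\frac{|\psi|_{\mathcal H}^2}\nu\Big)\frac{\tau(F)}\nu. \tag{A2}$$
By (A1), the same quantity bounds $\mathbb E\|FJ\psi\|_2^2-\|F\psi\|_2^2$. The next value of $\tau(F)$ is $\tau'(F)=\sum_j\|FJ\psi^{(j)}\|_2^2$. Summing over the basis yields
$$\mathbb E\,\tau'(F)\le(1+4C_0/N)\,\tau(F). \tag{A3}$$

**One batch.** Put $\psi_0=b$ and $\psi_{s+1}=J\psi_s$. Then $|\psi_s|_{\mathcal H}\le1$ at all times. Let $\gamma_s=|[\alpha,\psi_s]|^2=|\langle v,\psi_s\rangle|^2$.

Consider a batch $v_1,\dots,v_q$, and let $F_j$ project onto the span of $v_j,\dots,v_q$. When $v_j$ is asked at step $s$, this span lies in $V^\perp$. Therefore
$$\tau(F_{j+1})\le q,\qquad \|F_j\psi_s\|_2^2=\gamma_s+\|F_{j+1}\psi_s\|_2^2\le1 .$$
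For small $c$ we have $C_0q/\nu\le1/2$, so (A1) and (A2) give
$$\mathbb E\|F_{j+1}\psi_{s+1}\|_2^2\le\|F_j\psi_s\|_2^2-\frac{\gamma_s}2+\frac1{2\nu}.$$
By telescoping, the $\gamma_s$ of one batch have expected sum at most $3$. Summing over batches,
$$\mathbb E\sum_{s<T}(\gamma_s+1/\nu_s)\le4K. \tag{A4}$$

**Conclusion.** By (A1), $\hat\psi_s=(N/\nu_s)\psi_s$ is a martingale starting at $b$. Fix a matrix $F$, with Frobenius norm $\|F\|_{\rm F}$. Initially $\tau(F)=\|F\|_{\rm F}^2$. By (A3) and the maximal inequality for nonnegative supermartingales, $\tau(F)$ stays below $C\|F\|_{\rm F}^2$ with probability at least $39/40$.

Stop the martingale at the first violation. By (A2) and (A4), the stopped process $F\hat\psi_s$ has variance $O(K\|F\|_{\rm F}^2/N)$. Chebyshev's inequality then gives, with probability at least $0.95$,
$$\|F(\hat\psi_T-b)\|_2^2\le CK\|F\|_{\rm F}^2/N .$$
Apply this to $F=I$ and $F=b^*$, and use $K\le cN$. With probability at least $0.9$,
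$$\|\hat\psi_T\|_2\le C\sqrt K,\qquad |\langle b,\hat\psi_T\rangle|\ge1/2 .$$
Finally $y\in V$, so $\hat\psi_T$ is orthogonal to $(I-U)y$. Cauchy–Schwarz completes the proof. ∎

## B Proof of Theorem 4.2

By Lemma 2.1(i), it suffices to consider procedures with at most $t$ plays in $K\le t$ batches. We prove the two lower bounds
$$\frac{c}{K\sqrt t\,\ln(2t)}\qquad\text{and}\qquad\frac c{K^2\sqrt{\ln(2t)}} .$$
The theorem follows by taking $K=\lceil t/M\rceil$ and choosing the larger bound.

Extend the procedure arbitrarily to matrices with entries outside $[-1,1]$. In each case we give a random $B$ such that, with probability at least $1/2$, its entries lie in $[-1,1]$ and the gap is large. Averaging then yields a fixed $B$.

### B.1 The First Term

We first turn a linear system into a game. Let $G\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$ and $\lambda,r>0$ satisfy
$$\lambda\big(\max_{i,j}|G_{ij}|+r\|b\|_\infty\big)\le1 .$$
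The matrix $E=(I,-I)$ maps $\Delta_{2d}$ onto the unit $\ell_1$ ball. Put
$$B=\lambda E^{\top}(GE-rb\mathbf 1^{\top}).$$
Then $|B_{ij}|\le1$ and $\max_i(By)_i=\lambda\|GEy-rb\|_\infty$. Given $b$, a play can be simulated by one product with $G$ and one with $G^{\top}$.

If $\|y^\circ\|_2\le1/(r\sqrt d)$, then $ry^\circ$ lies in the unit $\ell_1$ ball. The value of the game is then at most $\lambda r\|Gy^\circ-b\|_\infty$, and so
$$\mathrm{Gap}(x,y)\ge\lambda r\Big(\frac{\|G(Ey/r)-b\|_2}{\sqrt d}-\|Gy^\circ-b\|_\infty\Big). \tag{A5}$$

Now let $N=\lceil Ct\rceil$ and identify $\mathbb C^N$ with $\mathbb R^d$, where $d=2N$. Take independent Haar unitaries $U$ and $H$, and set
$$G=H(I-U),\qquad b=He_1 .$$
Given $H$, the procedure makes at most $2t$ products with $U$ or $U^*$ in $2K$ one-sided batches. By Lemma A.1, $\|G(Ey/r)-b\|_2\ge c/\sqrt K$ with probability at least $0.9$.

For an integer $L$, let $y^\circ=\sum_{j=0}^{L-1}(1-\frac{j+1}L)U^je_1$. Then
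$$(I-U)y^\circ-e_1=-\frac1L\sum_{j=0}^{L-1}U^je_1 .$$
Since $e^{i\theta}U$ has the same law as $U$, the vectors $U^je_1$ are orthogonal in expectation. By Markov's inequality, with probability at least $0.8$,
$$\|y^\circ\|_2^2\le10L,\qquad \|Gy^\circ-b\|_2^2\le10/L .$$

The columns of $H$ and of $HU$ are uniform unit vectors, and so is the direction of $Gy^\circ-b$. With probability at least $0.9$, they all have sup norm at most $\rho=C\sqrt{\ln d/d}$.

Choose $\lambda=1/(3\rho)$, $r=1/\sqrt{10Ld}$ and $L=\lceil C'K\ln d\rceil$, with $C'$ large. With probability at least $0.6$, the entries of $B$ lie in $[-1,1]$ and (A5) gives
$$\mathrm{Gap}\ge\lambda r\Big(\frac c{\sqrt{Kd}}-\rho\sqrt{\frac{10}L}\Big)\ge\frac{c'}{K\sqrt d\,\ln d}.$$
Since $d=\Theta(t)$, this is the first bound.

### B.2 The Second Term

Fix the seed. Let $g=\lceil Ct^5\rceil$, $d=g^5$, $R=K+1$ and $a=1/(4R)$. Each player has $g+d$ actions. Let $S_0$ be a fixed set of $g$ actions, and let $o$ be the indicator of the other $d$. Among the latter, choose independent uniform subsets $S_1,\dots,S_R$ of size $g$. Write $s_j$ for the indicator of $S_j$, and put
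$$D_r=a(s_0o^{\top}-os_0^{\top})+\sum_{j=1}^r(s_js_{j-1}^{\top}-s_{j-1}s_j^{\top}),\qquad B=\frac{D_R+W}{\Lambda}.$$
Here $W$ has independent standard Gaussian entries and $\Lambda=C\sqrt{\ln d}$.

**The last set stays hidden.** Let $P$ and $P'$ project onto the spans of the $x$-plays and the $y$-plays in the first $r$ batches. The feedback so far is equivalent to $\Pi_rB$, where
$$\Pi_rX=X-(I-P)X(I-P')$$
is an orthogonal projection for the Frobenius inner product. Given the sets and the past, the new observation $(\Pi_r-\Pi_{r-1})\Lambda B$ is Gaussian. It has mean $(\Pi_r-\Pi_{r-1})D_R$ and identity covariance on the range of $\Pi_r-\Pi_{r-1}$.

Define a reference experiment by replacing $D_R$ with $D_r$ in this mean. In that experiment, $\Pi_r$ is independent of $S_r,\dots,S_R$, and the output is independent of $S_R$.

For $j\ge1$ we have $\mathbb E\,s_js_j^{\top}\preceq(2g^2/d)I$. The projections $P,P'$ have rank at most $t$. Thus, for $i,j\ge r$, the reference experiment satisfies
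$$\mathbb E\|\Pi_r(s_is_j^{\top})\|_{\rm F}^2\le g\,\mathbb E\big(\|Ps_i\|_2^2+\|P's_j\|_2^2\big)\le4g^3t/d .$$
The matrix $D_R-D_r$ is a signed sum of at most $2K$ such terms. By the chain rule, the relative entropy of the reference law of the sets and observations with respect to the true law is at most
$$\frac12\sum_{r=1}^K\mathbb E\|\Pi_r(D_R-D_r)\|_{\rm F}^2\le\frac{8K^3g^3t}d\le\frac1{100}.$$

For the output $y$, write $y_j=\langle s_j,y\rangle$, and let $\varepsilon=a/(8R)$. In the reference experiment, $\mathbb E\,y_R\le g/d$. By Markov's and Pinsker's inequalities, $y_R\le\varepsilon$ holds with probability at least $0.8$ in the true experiment.

**Missing the last set is costly.** With probability at least $0.9$, the sets are disjoint, all $|B_{ij}|\le1$, and
$$\|Wv\|_\infty,\ \|W^{\top}v\|_\infty\le O\big(\sqrt{\ln d/g}\big)\le\varepsilon/4$$
whenever $v$ is the uniform distribution on some $S_j$ or on the remaining actions. Work on this event and on $y_R\le\varepsilon$.

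On the rows in $S_j$, the vector $D_Ry$ equals
$$a(1-y_0)-y_1\quad(j=0),\qquad y_{j-1}-y_{j+1}-ay_0\quad(1\le j\le R),$$
where $y_{R+1}=0$. Suppose that all these numbers are at most $\varepsilon$. Downward induction gives $y_j\le R(\varepsilon+ay_0)$ for every $j$. Since $Ra=1/4$, it follows that $y_0,y_1\le4R\varepsilon/3=a/6$. The number for $j=0$ then exceeds $a/2>\varepsilon$, a contradiction. Hence $\max_i(\Lambda By)_i\ge3\varepsilon/4$.

The matrix $D_R$ is skew-symmetric and constant on the blocks of our partition. So some strategy $y^*$, uniform within each part, satisfies $D_Ry^*\le0$. The value of $\Lambda B$ is therefore at most $\varepsilon/4$. We conclude that
$$\mathrm{Gap}\ge\frac{\varepsilon}{2\Lambda}\ge\frac c{K^2\sqrt{\ln(2t)}}.\qquad∎$$

## C Proof of Theorem 4.3

We adapt the resisting-oracle approach of Kornowski and Shamir (2024) to batches. Let
$$K=\lceil t/M\rceil,\qquad \rho=C\sqrt{\ln d/d},\qquad L=\lceil4\rho^2d(K+1)\rceil,$$
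where $d=\lceil C't^2\rceil$ is large enough that $d\ge2(t+1+L)$. We use the game of §B.1 with
$$G=\sum_{j=1}^{L-1}(f_j-f_{j+1})h_j^{\top},\qquad b=f_1,\qquad \lambda=\frac1{3\rho^2\sqrt L},\qquad r=\frac1{\sqrt{Ld}} .$$

The unit vectors are drawn in the order $f_1,h_1,f_2,h_2,\dots$, with $f_1$ uniform. Treat the output as batch $K+1$. Once batch $j$ is announced:

- draw $h_j$ uniformly, orthogonal to the earlier $h_i$ and to all vectors $Ey$ announced so far;
- draw $f_{j+1}$ uniformly, orthogonal to the earlier $f_i$ and to all vectors $Ex$ announced so far.

Continue in the same way after the last batch. The answers to batch $j$ depend only on vectors already drawn. Since the learner is deterministic, running it on the final matrix reproduces this transcript.

Each vector is conditionally uniform on the unit sphere of a subspace of dimension at least $d/2$. Its coordinates are therefore conditionally centered and sub-Gaussian with variance proxy $2/d$. Apply the sub-Gaussian martingale tail bound to each entry of $\sum_jf_j$, $\sum_jf_jh_j^{\top}$ and $\sum_jf_{j+1}h_j^{\top}$, stopping if a drawn vector has sup norm above $\rho$. A union bound shows that, with positive probability,
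$$\|b\|_\infty\le\rho,\qquad \Big\|\sum_{j\le L}f_j\Big\|_\infty\le\rho\sqrt L,\qquad \max_{i,j}|G_{ij}|\le2\rho^2\sqrt L .$$
Fix such an outcome. Then $|B_{ij}|\le1$.

The vector $y^\circ=\sum_{j<L}(1-j/L)h_j$ has norm at most $\sqrt L$, and $Gy^\circ-b=-\frac1L\sum_{j\le L}f_j$.

For the output $y$, the vector $Ey$ is orthogonal to $h_j$ for all $j>K$. Hence $GEy$ is orthogonal to $f_1+\dots+f_{K+1}$, which gives $\|G(Ey/r)-b\|_2\ge1/\sqrt{K+1}$. By (A5),
$$\mathrm{Gap}(x_t,y_t)\ge\lambda r\Big(\frac1{\sqrt{(K+1)d}}-\frac\rho{\sqrt L}\Big)\ge\frac{\lambda r}{2\sqrt{(K+1)d}}\ge\frac{c}{K^{3/2}\ln^2d}.$$
Since $K\le2t/M$, the theorem follows. ∎
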